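# An ε-Minimax Theorem for Pareto Fronts and Nonconvex Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be ordered by a closed, pointed, convex cone $C$ with an interior point $e$. Let $f:X_0\times Y_0\to V$ be continuous on a product of compact convex sets, $C$-convex in $y$, and such that its positive scalarizations are quasiconcave in $x$. For every $\varepsilon>0$, we find finite sets $X_1\subset X_0$ and $Y_1\subset Y_0$ such that each $x\in X_0$ admits an $x'\in X_1$ with

$$\operatorname{Min} f(x',Y_0)+\varepsilon e\subset \operatorname{Min} f(x,Y_1)+C .$$

Their size is bounded in terms of $\varepsilon$ and of a compact set containing the values of $f$, independently of the strategy sets. If $\dim V=d\ge2$ and $-e\le f\le e$, the best bound is $\exp\Theta(\varepsilon^{-(d-1)/2})$. The same list $Y_1$ serves every monotone 1-Lipschitz loss, convex or not. For a fixed $C^2$ loss with nondegenerate level surfaces, the size needed is polynomial in $1/\varepsilon$ if these surfaces are convex or concave, and its logarithm is $\varepsilon^{-p/2+o(1)}$ if they are saddles of index $p$.

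**Key Words.** Minimax theorems, vector-valued optimization, Pareto fronts, nonconvex preferences, metric entropy.

## 1. Introduction

For a real-valued function, the minimax theorem (Ref. 1) provides strategies $x^*,y^*$ such that

$$f(x,y^*)\le \min_{y\in Y_0} f(x^*,y),\qquad\text{for every }x\in X_0. \tag{1}$$

However large $Y_0$ may be, the minimizer can therefore discard all strategies but one and lose nothing in the worst case.

Ferro (Ref. 2) obtained a vector version. He assumes that $f(x,\cdot)$ is $C$-convex, that $-f(\cdot,y)$ is properly quasi $C$-convex, and that a further condition (H) holds. The second assumption reduces each set $\operatorname{Max}f(X_0,y)$ to one point, while (H) restricts how the Pareto front $\operatorname{Min}f(x,Y_0)$ varies with $x$. He asked what happens when $f$ is simply $C$-concave in $x$ and $C$-convex in $y$.

The related theorems of Refs. 3–5 compare individual maximin, minimax, and saddle values. Hamel and Löhne (Ref. 6) compare entire fronts in matrix games, and observe that the problems of the two players are then not dual in the scalar way. Blackwell (Ref. 7) recovers a minimax theorem for convex targets by repeating the game. See Ref. 8 for the relation between single and repeated play.

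We prove a version of (1) for entire fronts and a single play. The strategy $y^*$ is replaced by a list, fixed in advance, from which the minimizer chooses after seeing $x$, and an error $\varepsilon$ is allowed. No condition like (H) is needed, and the hypotheses cover both Ferro's setting and the case he left open.

Compactness alone gives a finite list for each particular $f$. The content of the theorem is that, as in (1), *the length of the list does not depend on the game*. Such lists are studied in robust optimization under the name of finite adaptability (Refs. 9–12). The bounds given there depend on the dimension, the cardinality, or the geometry of the strategy sets. We know of no earlier bound for fronts, or for nonconvex preferences, that is free of these quantities.

Section 2 contains the preliminary lemmas, and Section 3 the minimax theorem. Section 4 shows that, in finite dimension, the logarithm of our bound has the optimal order, even if the minimizer's loss is known in advance. It then finds the exponent for nondegenerate smooth losses, and characterizes the length needed for an arbitrary loss up to polynomial changes. Section 5 discusses the hypotheses.

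## 2. Notation and Preliminary Results

Throughout, $V\neq\{0\}$ is a locally convex Hausdorff space, $C\subset V$ is a closed, pointed, convex cone, and $e\in\operatorname{int}C$. We write $u\le v$ for $v-u\in C$. The symbols Min and Max refer to this order, and co denotes the convex hull. A compact set $A$ satisfies $A\subset\operatorname{Min}A+C$ (Ref. 2, Lemma 2.1).

Let $\Lambda$ be the set of continuous linear functionals $\lambda$ that are nonnegative on $C$ and satisfy $\lambda(e)=1$. Every nonzero continuous functional that is nonnegative on $C$ is a positive multiple of one of these. The formula

$$\|v\|=\sup_{\lambda\in\Lambda}|\lambda(v)|$$

defines a continuous norm with unit ball $B=\{v:-e\le v\le e\}$, and $u\le v+\|u-v\|e$ for all $u,v$.

A *loss* is a function $\varphi:V\to\mathbb R$ that is nondecreasing and 1-Lipschitz. Equivalently,

$$u\le v+te,\quad t\ge0\quad\Longrightarrow\quad\varphi(u)\le\varphi(v)+t .$$

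No convexity is required of $\varphi$.

A map is $C$-convex if it satisfies the convexity inequality for the order $\le$, and $C$-concave if its negative does. Our standing hypothesis is the following.

**(A)** $X_0,Y_0$ are nonempty compact convex subsets of Hausdorff topological vector spaces, and $f:X_0\times Y_0\to V$ is continuous. For every $x$, the map $f(x,\cdot)$ is $C$-convex. For every $y$ and every $\lambda\in\Lambda$, the function $\lambda f(\cdot,y)$ is quasiconcave.

The last requirement holds if $f(\cdot,y)$ is $C$-concave. It also holds if $-f(\cdot,y)$ is properly quasi $C$-convex, since each value of $f(\cdot,y)$ on a segment then dominates the value at one endpoint. A *matrix game* is a separately affine $f$ on a product of polytopes.

We use Sion's theorem (Ref. 1) in this form: $\max\min=\min\max$ for a continuous, quasiconcave–quasiconvex real function on a product of compact convex sets. The first lemma applies it repeatedly. The device of using one strategy for each criterion is familiar from multicriteria matrix games (see Ref. 13).

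**Lemma 2.1.** Assume (A). Let $\lambda_1,\dots,\lambda_m\in\Lambda$ and $c_1,\dots,c_m\in\mathbb R$. Exactly one of the following holds:

(a) there is $x\in X_0$ with $\lambda_if(x,y)\ge c_i$ for all $i$ and all $y\in Y_0$;

(b) there are $y_1,\dots,y_m\in Y_0$ such that every $x\in X_0$ satisfies $\lambda_if(x,y_i)<c_i$ for some $i$.

**Proof.** The two statements are incompatible. Suppose that (b) fails, and consider the compact convex sets

$$G_i(y)=\{x\in X_0:\lambda_if(x,y)\ge c_i\},\qquad G_i=\bigcap_{y\in Y_0}G_i(y).$$

We show by induction on $j$ that

$$\bigcap_{i\le j}G_i\cap\bigcap_{i>j}G_i(y_i)\ne\emptyset,\qquad\text{for all }y_{j+1},\dots,y_m\in Y_0.$$

For $j=0$, this is the failure of (b). Assume it for $j-1$, fix $y_{j+1},\dots,y_m$, and put

$$G=X_0\cap\bigcap_{i<j}G_i\cap\bigcap_{i>j}G_i(y_i).$$

The compact convex set $G$ meets $G_j(y)$ for every $y$. Sion's theorem gives

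$$\max_{x\in G}\min_{y\in Y_0}\lambda_jf(x,y)=\min_{y\in Y_0}\max_{x\in G}\lambda_jf(x,y)\ge c_j,$$

so $G$ meets $G_j$. The case $j=m$ is (a). □

For the rest of this section, $f$ satisfies (A) and takes its values in a compact set $K\subset B$. Any compact set lies in $B$ after rescaling $e$.

Given $\delta\in(0,1)$, fix $\Lambda_\delta=\{\lambda_1,\dots,\lambda_m\}\subset\Lambda$ such that every $\lambda\in\Lambda$ is within $\delta$ of some $\lambda_i$, uniformly on $K$ and hence on $\operatorname{co}K$. Such a set exists by the Arzelà–Ascoli theorem. Let $r$ be the dimension of its linear span. If $\dim V=d$, then $r\le d$, and a volume comparison in the dual unit ball lets us take $m\le(3/\delta)^d$.

**Lemma 2.2.** For every nonempty finite $Z\subset Y_0$, there is $\widehat Z\subset Y_0$ such that

$$|\widehat Z|\le[2(r+1)|Z|/\delta]^{r+1}$$

and

$$\operatorname{co}f(x,Z)+3\delta e\subset f(x,\widehat Z)+C,\qquad\text{for every }x\in X_0.$$

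**Proof.** Put $l=\lceil(r+1)/\delta\rceil$. Let $\widehat Z$ consist of the convex combinations of $r+1$ points of $Z$, not necessarily distinct, whose coefficients are multiples of $1/l$. There are at most $[(l+1)|Z|]^{r+1}$ of them, which gives the bound.

Let $v\in\operatorname{co}f(x,Z)$. By Carathéodory's theorem, there is a convex combination $v'=\sum_{j=0}^rt_jf(x,z_j)$, with $z_j\in Z$, such that $\lambda_i(v')=\lambda_i(v)$ for all $i$. Hence $\|v'-v\|\le2\delta$.

Round the $t_j$ up or down to multiples $t'_j$ of $1/l$ with sum 1. This moves $v'$ by at most $(r+1)/l\le\delta$. By $C$-convexity,

$$f\Big(x,\sum_jt'_jz_j\Big)\le\sum_jt'_jf(x,z_j)\le v+3\delta e.\qquad\square$$

The next lemma is the central step. If the maximizer can confine the payoffs of a certain test set to $P$, then some other strategy confines the payoffs of all of $Y_0$, approximately, to $\operatorname{co}P+C$.

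**Lemma 2.3.** Let $\mathcal P$ be a finite family of nonempty subsets of $K$. There are a nonempty set $Z\subset Y_0$, with $|Z|\le m|\mathcal P|+1$, and points $x_P\in X_0$, $P\in\mathcal P$, with the following property. If $f(x,Z)\subset P$ for some $x\in X_0$, then

$$f(x_P,Y_0)+3\delta e\subset\operatorname{co}P+C. \tag{2}$$

**Proof.** Start with one arbitrary point in $Z$. For each $P$, apply Lemma 2.1 to $\Lambda_\delta$ with $c_i=\inf_P\lambda_i$. In case (a), let $x_P$ be the point obtained. In case (b), add $y_1,\dots,y_m$ to $Z$ and choose $x_P$ arbitrarily.

If $f(x,Z)\subset P$, case (b) cannot have occurred for $P$. Thus (a) holds, and the choice of $\Lambda_\delta$ gives

$$\lambda f(x_P,y)\ge\inf_P\lambda-2\delta,\qquad\text{for all }\lambda\in\Lambda,\ y\in Y_0.$$

The set $\operatorname{co}P+C$ is convex and has interior points. If $f(x_P,y)+3\delta e$ lay outside it, separation would give $\lambda\in\Lambda$ with $\lambda f(x_P,y)+3\delta\le\inf_P\lambda$, a contradiction. □

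**Lemma 2.4.** There is a finite family $\mathcal P_\delta$ of nonempty subsets of $K$ such that every nonempty finite $A\subset K$ satisfies

$$A\subset P\subset\operatorname{co}A+\delta B,\qquad\text{for some }P\in\mathcal P_\delta .$$

If $\dim V=d\ge2$, we may arrange that $\log|\mathcal P_\delta|\le c_d\,\delta^{-(d-1)/2}$, where $c_d$ depends only on $d$. If also $K=B$, the members may be taken compact and convex.

**Proof.** In general, cover $K$ by finitely many subsets of diameter at most $\delta$, and take all their nonempty unions. For a given $A$, use the union of those subsets that meet $A$.

In finite dimension, we use Bronshtein's theorem (Ref. 14). It states that the nonempty compact convex subsets of the Euclidean unit ball of $\mathbb R^d$, $d\geq 2$, have a $\delta$-net for the Hausdorff distance with at most $\exp(c_d\delta^{-(d-1)/2})$ members. By John's ellipsoid theorem, the same holds for $B$ and its norm, with another $c_d$. Take the nonempty sets $K\cap(F+\tfrac\delta2B)$, where $F$ runs through a $\delta/2$-net. □

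## 3. Minimax Theorem

**Theorem 3.1.** Let $K\subset B$ be compact and let $0<\varepsilon<1$. There is an integer $N=N(K,\varepsilon)$ with the following property. For every $f$ satisfying (A) with values in $K$, there are nonempty sets $X_1\subset X_0$ and $Y_1\subset Y_0$, with at most $N$ points each, such that every $x\in X_0$ admits an $x'\in X_1$ with

$$\operatorname{Min}f(x',Y_0)+\varepsilon e\subset\operatorname{Min}f(x,Y_1)+C. \tag{3}$$

If $\dim V=d\ge2$, we may take

$$\log N\le c_d\,\varepsilon^{-(d-1)/2},$$

where $c_d$ depends only on $d$.

For $V=\mathbb R$, $\varepsilon=0$, and $N=1$, statement (3) is exactly (1).

**Proof.** Put $\delta=\varepsilon/7$. Apply Lemma 2.3 to the family $\mathcal P_\delta$ of Lemma 2.4, and set

$$X_1=\{x_P:P\in\mathcal P_\delta\},\qquad Y_1=\widehat Z .$$

Then

$$|X_1|\le|\mathcal P_\delta|,\qquad |Y_1|\le\big[2(r+1)(m|\mathcal P_\delta|+1)/\delta\big]^{r+1}.$$

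These bounds do not depend on $X_0$, $Y_0$, or $f$. In dimension $d$, the estimates for $r$, $m$, and $|\mathcal P_\delta|$ give the asserted bound on $\log N$.

Let $x\in X_0$. Choose $P\in\mathcal P_\delta$ with

$$f(x,Z)\subset P\subset\operatorname{co}f(x,Z)+\delta B,$$

and put $x'=x_P$. Using in turn (2), the choice of $P$, and Lemma 2.2, we obtain

$$\begin{aligned}
f(x',Y_0)+7\delta e&\subset\operatorname{co}P+4\delta e+C\\
&\subset\operatorname{co}f(x,Z)+3\delta e+C\\
&\subset f(x,Y_1)+C .
\end{aligned}$$

The last set equals $\operatorname{Min}f(x,Y_1)+C$. □

For a loss $\varphi$ and sets $X'\subset X_0$, $Y'\subset Y_0$, write

$$L_\varphi(X',Y')=\sup_{x\in X'}\inf_{y\in Y'}\varphi(f(x,y)),\qquad U_\varphi(X',Y')=\inf_{y\in Y'}\sup_{x\in X'}\varphi(f(x,y)).$$

The function $\varphi\circ f$ need not satisfy the hypotheses of any scalar minimax theorem. Nevertheless, one finite subgame serves all losses at once.

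**Corollary 3.1.** The sets of Theorem 3.1 have the following properties.

(a) Let $S\subset V$ be arbitrary. If $f(x,Y_0)$ meets $S-C$ for every $x\in X_0$, then $f(x,Y_1)$ meets $S+\varepsilon e-C$ for every $x\in X_0$.

(b) For every loss $\varphi$,

$$L_\varphi(X_0,Y_1)\le L_\varphi(X_1,Y_0)+\varepsilon .$$

Hence $|L_\varphi(X',Y')-L_\varphi(X_0,Y_0)|\le\varepsilon$ whenever $X'\supset X_1$ and $Y'\supset Y_1$.

(c) If $f$ is also $C$-concave in $x$, the sets can be enlarged, to at most $N(K,\varepsilon)+N(-K,\varepsilon)$ points each, so that the last estimate holds for $U_\varphi$ as well.

**Proof.** By (3), for each $y\in Y_0$ there is $y_1\in Y_1$ with $f(x,y_1)\le f(x',y)+\varepsilon e$. This gives (a) and the first inequality in (b). The second follows because $L_\varphi(X',Y')$ and $L_\varphi(X_0,Y_0)$ both lie between $L_\varphi(X_1,Y_0)$ and $L_\varphi(X_0,Y_1)$.

For (c), apply (b) also to $(y,x)\mapsto-f(x,y)$ and the loss $v\mapsto-\varphi(-v)$, and take the unions of the sets obtained. □

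## 4. Length of the List

In this section, $\dim V=d\ge2$ and $K=B$. We now allow the list to depend on the loss.

Let $\ell(\varphi,\varepsilon)$ be the least integer with the following property: for every $f$ that satisfies (A), is $C$-concave in $x$, and takes values in $B$, there is a nonempty $Y_1\subset Y_0$ with at most that many points such that

$$L_\varphi(X_0,Y_1)\le L_\varphi(X_0,Y_0)+\varepsilon. \tag{4}$$

The upper bounds of Theorems 4.1 and 4.2 use only (A), and their lower bounds are realized by matrix games. These games come from the next lemma.

**Lemma 4.1.** Let $\varphi$ be a loss, let $\gamma\in\mathbb R$, and let $[u_k-w_k,u_k+w_k]$, $k=1,\dots,n$, be segments in $B$. Suppose that

(i) $\varphi(u_k+tw_k)\le\gamma$ for all $k$ and all $|t|\le1/2$;

(ii) $\varphi\ge\gamma+3\varepsilon$ on $\operatorname{co}\{u_k+\sigma_kw_k:k\le n\}$, for every $\sigma\in\{-1,1\}^n$.

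Then $\ell(\varphi,\varepsilon)\ge2\varepsilon\exp(n/8)$.

**Proof.** Let $Y_0$ be the simplex of probability vectors on the pairs $(\omega,k)$, where $\omega\in\{-1,1\}^n$ and $k\le n$. Let $X_0$ be the polytope of arrays $(x_{\omega k})$ with entries in $[-1,1]$ such that

$$\sum_k\omega_kx_{\omega k}\le n/2,\qquad\text{for every }\omega. \tag{5}$$

Define

$$f(x,y)=\sum_{\omega,k}y_{\omega k}(u_k+x_{\omega k}w_k).$$

Fix $x$, and let $I_k$ be the interval spanned by the numbers $x_{\omega k}$ as $\omega$ varies. If no $I_k$ met $[-1/2,1/2]$, each $I_k$ would have a constant sign, and the vector $\omega$ of these signs would violate (5). So some $y$ puts $f(x,y)$ in the middle half of a segment. By (i), $L_\varphi(X_0,Y_0)\le\gamma$.

For $\sigma\in\{-1,1\}^n$, define $x^\sigma\in X_0$ by

$$x^\sigma_{\omega k}=\sigma_k\quad\text{if }\langle\omega,\sigma\rangle\le n/2,\qquad x^\sigma_{\omega k}=0\quad\text{otherwise.}$$

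Let $b(y,\sigma)$ be the mass that $y$ gives to the pairs with $\langle\omega,\sigma\rangle>n/2$. Since $\|w_k\|\le1$, the point $f(x^\sigma,y)$ is within $b(y,\sigma)$ of the convex hull in (ii). Hence

$$\varphi(f(x^\sigma,y))\ge\gamma+3\varepsilon-b(y,\sigma).$$

If $Y_1$ satisfies (4), it follows that $\sum_{y\in Y_1}b(y,\sigma)\ge2\varepsilon$ for every $\sigma$.

For fixed $\omega$ and uniformly random $\sigma$, Hoeffding's inequality (Ref. 15) bounds the probability of $\langle\omega,\sigma\rangle>n/2$ by $\exp(-n/8)$. Averaging over $\sigma$ gives $2\varepsilon\le|Y_1|\exp(-n/8)$. □

To apply the lemma, we make many independent small changes to a curved surface, as in Dudley's lower bound for the entropy of convex sets (Ref. 16).

**Theorem 4.1.** For every $C$ and $e$, there are $c,c'>0$ such that, for all small $\varepsilon$,

$$c\,\varepsilon^{-(d-1)/2}\le\sup_\varphi\log\ell(\varphi,\varepsilon)\le c'\varepsilon^{-(d-1)/2}.$$

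In particular, the order of $\log N$ in Theorem 3.1 is optimal for $K=B$. Moreover, there is a single loss $\varphi$ such that, for all small $\varepsilon$,

$$\log\ell(\varphi,\varepsilon)\ge c\,\varepsilon^{-(d-1)/2}/\log^2(1/\varepsilon).$$

**Proof.** The upper bound is Corollary 3.1(b).

Choose $\lambda_0\in\Lambda$ in the interior of the dual cone, and give $E=\ker\lambda_0$ a Euclidean structure. For $a,\xi\in E$ and $\tau\in\mathbb R$, put

$$q(a)=a+|a|^2e,\qquad\lambda_a(\xi+\tau e)=\tau-2\langle a,\xi\rangle .$$

For $a$ in a small cube about the origin, $q(a)\in B$ and $\lambda_a\in\Lambda$. Also,

$$\lambda_a(q(b)-q(a))=|b-a|^2. \tag{6}$$

In this cube, take a grid of mesh $\rho$ and select $n\ge c\rho^{-(d-1)}$ disjoint pairs $a_k^{+},a_k^{-}$ of adjacent grid points. Write $q(a_k^\pm)=u_k\pm w_k$. Let $S$ be the union of the middle halves of these segments, and define the loss

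$$\varphi(v)=\inf_{s\in S}\max_{\lambda\in\Lambda}\lambda(v-s). \tag{7}$$

Condition (i) of Lemma 4.1 holds with $\gamma=0$.

To check (ii), let $v$ belong to the hull determined by $\sigma$, and let $s\in S$ lie on the $k$th segment. Let $a$ be the member of the $k$th pair that $\sigma$ does not select. By (6),

$$\lambda_a(v-q(a))\ge\rho^2,\qquad\lambda_a(s-q(a))\le\tfrac34\rho^2 .$$

Thus $\varphi(v)\ge\rho^2/4$. Lemma 4.1, with $\rho^2=12\varepsilon$, gives the first lower bound.

For a single loss, take disjoint parallel slabs in the cube, of widths proportional to $j^{-2}$, $j\ge j_0$. In the middle third of the $j$th slab, select $n_j\ge cj^{-2}\rho_j^{-(d-1)}$ pairs with mesh $\rho_j=2^{-j}$. If $j_0$ is large, points selected in different slabs $i,j$ are at least $\rho_i+\rho_j$ apart.

Define $\varphi$ by (7), using all the segments, and apply Lemma 4.1 to those of the $j$th slab. The only new case in (ii) is that of a point $s$ on a segment of a slab $i\ne j$. If $q(a)$ is an endpoint of that segment, (6) gives

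$$\lambda_a(v-s)\ge(\rho_i+\rho_j)^2-\rho_i^2\ge\rho_j^2 .$$

The bound follows for $\varepsilon=\rho_j^2/12$, and then for all small $\varepsilon$, because $\ell(\varphi,\cdot)$ is nonincreasing. □

For a smooth loss, the length is governed by the curvature of the level surfaces. We regard the second derivative $\varphi''(v)$ as a quadratic form.

**Theorem 4.2.** Let $\varphi$ be a loss of class $C^2$ near $B$. Suppose that, for every $v\in B$, we have $\varphi'(v)\ne0$ and the restriction of $\varphi''(v)$ to $\ker\varphi'(v)$ is nondegenerate, with $p$ negative eigenvalues.

(a) If $p=0$ or $p=d-1$, then $\ell(\varphi,\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.

(b) If $0<p<d-1$, there are $c,c'>0$ such that, for all small $\varepsilon$,

$$c\,\varepsilon^{-p/2}\le\log\ell(\varphi,\varepsilon)\le c'\varepsilon^{-p/2}\log(1/\varepsilon).$$

**Proof.** *Step 1: Reduction of the upper bounds.* Let $f$ satisfy (A), with values in $B$. Put $L=L_\varphi(X_0,Y_0)$, $\delta=\varepsilon/10$, and $t=L+4\delta$. Suppose that $\mathcal P$ is a finite family of nonempty convex subsets of $B\cap\{\varphi>t\}$ with this property:

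(∗) every nonempty finite $A\subset B$ such that $\varphi>t+3\delta$ on $\operatorname{co}A$ lies in a member of $\mathcal P$.

Take $Z$ from Lemma 2.3. We claim that $Y_1=\widehat Z$ satisfies (4). Otherwise, there is $x$ such that $\varphi>L+10\delta$ on $f(x,\widehat Z)$. By Lemma 2.2, $\varphi>t+3\delta$ on $\operatorname{co}f(x,Z)$, so $f(x,Z)$ lies in some $P\in\mathcal P$. Then (2) gives $\varphi(f(x_P,y))>L+\delta$ for every $y$, which contradicts the definition of $L$. Moreover,

$$\log|Y_1|=O\big(\log(1+|\mathcal P|)+\log(1/\delta)\big).$$

If $p=d-1$, then $\varphi$ has no interior local minimum on any segment in $B$. Hence $B\cap\{\varphi>t\}$ is convex, and $\mathcal P$ needs at most this one member.

*Step 2: Convex pieces of the sublevel set.* Let $p<d-1$. We construct $J=O(\delta^{-p/2})$ nonempty compact convex sets $S_k\subset B$ with

$$B\cap\{\varphi\le t\}\subset S_1\cup\dots\cup S_J\subset\{\varphi\le t+\delta\}. \tag{8}$$

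Fix $v_0\in B$. Choose a linear map $\pi:V\to\mathbb R^p$ such that $\varphi''(v_0)$ is positive definite on $\ker\varphi'(v_0)\cap\ker\pi$. By compactness of the unit sphere, the form

$$\varphi''(v_0)+M\big(\varphi'(v_0)^2+|\pi(\cdot)|^2\big)$$

is positive definite for some $M>0$. Put $M'=\tfrac12M^2\exp(M\varphi(v_0))$, and consider

$$g_a(v)=\exp(M\varphi(v))+M'|\pi v-a|^2,\qquad a\in\mathbb R^p.$$

The second derivative of $g_a$ does not depend on $a$, and it is positive definite at $v_0$. So all the $g_a$ are convex on one compact convex neighborhood $W$ of $v_0$.

The convex set

$$\{v\in W\cap B:g_a(v)\le\exp(M(t+\delta))\}$$

lies in $\{\varphi\le t+\delta\}$. It contains every $v\in W\cap B$ with $\varphi(v)\le t$ and $|\pi v-a|^2\le c\delta$. Here $c>0$ is independent of $f$, because $t\ge\min_B\varphi$. Let $a$ run through a $\sqrt{c\delta}$-net of $\pi(W)$, and cover $B$ by finitely many neighborhoods $W$. After discarding empty sets, we obtain (8).

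*Step 3: The family $\mathcal P$.* Take the nonempty sets

$$\Big\{v\in B:\lambda^k(v)>\max_{S_k}\lambda^k\ \text{ for }k=1,\dots,J\Big\},\qquad\lambda^1,\dots,\lambda^J\in\Lambda_\delta .$$

They are convex, they lie in $\{\varphi>t\}$ by (8), and there are at most $m^J$ of them.

Let $A$ be as in (∗). The compact convex set $S_k+2\delta e$ misses the closed convex set $\operatorname{co}A+C$. Hence some $\lambda\in\Lambda$ satisfies $\min_A\lambda>\max_{S_k}\lambda+2\delta$. Its approximation $\lambda^k\in\Lambda_\delta$ satisfies $\min_A\lambda^k>\max_{S_k}\lambda^k$. This proves (∗), and with it (a) and the upper bound in (b).

*Step 4: The lower bound.* Let $0<p<d-1$. We may assume that $\varphi(0)=0$. Fix a Euclidean norm $|\cdot|$ on $V$, and put $Q=\varphi''(0)$. In $\ker\varphi'(0)$, choose a $p$-dimensional subspace $E$ on which $Q$ is negative definite, and a vector $w$ with $Q(w)=2$. There are $\kappa,\eta>0$ such that the form $R=Q+\kappa|\cdot|^2$ satisfies

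$$R(a+z)\le0,\qquad\text{whenever }a\in E,\ |z|\le\eta|a|. \tag{9}$$

Since $\varphi$ is nondecreasing and $\varphi'(0)\neq0$, we have $\varphi'(0)e>0$. The implicit function theorem gives a $C^1$ map $q(a)=a+g(a)e$, defined near $0\in E$, with $\varphi(q(a))=0$, $g(0)=0$, and $g'(0)=0$. Let $w(a)$ be the projection of $w$ along $e$ onto $\ker\varphi'(q(a))$. It is continuous, and $w(0)=w$.

Choose an open convex neighborhood $W\subset B$ of $0$, and then a closed ball $E_0$ about $0$ in $E$ with $q(E_0)\subset W$. Take them so small that, for all $a,b\in E_0$ and $v\in W$,

$$|q(a)-q(b)-(a-b)|\le\tfrac\eta2|a-b|,\qquad|w(a)|\le2|w|,$$

$$\tfrac32\le\varphi''(v)(w(a))\le3,\qquad\varphi''(v)\le R .$$

Take $n\ge c\rho^{-p}$ points $a_k\in E_0$ at mutual distances at least $\rho$. With $\theta=\eta/(8|w|)$, put

$$u_k=q(a_k),\qquad w_k=\theta\rho\,w(a_k).$$

For small $\rho$, the segments $[u_k-w_k,u_k+w_k]$ lie in $W$. Taylor's formula gives

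$$\tfrac34s^2\theta^2\rho^2\le\varphi(u_k+sw_k)\le\tfrac32s^2\theta^2\rho^2,\qquad|s|\le1. \tag{10}$$

So (i) of Lemma 4.1 holds with $\gamma=\tfrac38\theta^2\rho^2$.

Given $\sigma$, put $z_k=u_k+\sigma_kw_k$. The difference $z_k-z_l$ is within $\eta|a_k-a_l|$ of $a_k-a_l$, so $R(z_k-z_l)\le0$ by (9). For a convex combination $z=\sum_k s_kz_k$, Taylor's formula at $z$ gives

$$\sum_ks_k\varphi(z_k)-\varphi(z)\le\frac12\sum_ks_kR(z_k-z)=\frac14\sum_{k,l}s_ks_lR(z_k-z_l)\le0 .$$

By (10), $\varphi(z)\ge\tfrac34\theta^2\rho^2$. Thus (ii) holds with $\varepsilon=\theta^2\rho^2/8$, and Lemma 4.1 completes the proof. □

We now turn to an arbitrary loss. Let $\mathcal K_t$ be the family of nonempty compact convex subsets of $B\cap\{\varphi\ge t\}$. It is compact for the Hausdorff distance. For a finitely supported probability measure $\mu$ on $\Lambda$, write

$$\mu[A]=\int\min_A\lambda\;d\mu(\lambda).$$

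Let $D(\varphi,\varepsilon)$ be the least $D\in[1,\infty]$ with the following property. For every $t$ and every nonempty finite family $\mathcal A\subset\mathcal K_{t+\varepsilon}$, there is $P\in\mathcal K_t$ such that

$$\big|\{A\in\mathcal A:\mu[A]\ge\mu[P]\}\big|\ge|\mathcal A|/D,\qquad\text{for every }\mu .$$

Thus $1/D$ is a half-space depth in the sense of Tukey (Ref. 17), taken in the space of support functions. Its definition involves no game.

**Theorem 4.3.** There is $c_d$, depending only on $d$, such that, for every loss $\varphi$ and every $\varepsilon\in(0,1)$,

$$\frac\varepsilon2\,D(\varphi,2\varepsilon)\le\ell(\varphi,\varepsilon)\le\Big[\frac2\varepsilon\,D(\varphi,\varepsilon/9)\Big]^{c_d}.$$

**Proof.** *Lower bound.* This is trivial if $D(\varphi,2\varepsilon)=1$. Otherwise, let $1\le D'<D(\varphi,2\varepsilon)$, and choose $t$ and $\mathcal A\subset\mathcal K_{t+2\varepsilon}$ for which the defining property fails with $D'$.

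Since $\mathcal A$ is finite, each $P\in\mathcal K_t$ lies in an open set $\{A:\mu[A]>c\}$ that contains fewer than $|\mathcal A|/D'$ members of $\mathcal A$. Cover $\mathcal K_t$ by finitely many of these sets, given by pairs $(\mu_j,c_j)$.

Let $Y_0$ be the simplex on the pairs $(j,\lambda)$ with $\lambda\in\operatorname{supp}\mu_j$. Let $X_0$ consist of the arrays of vectors $x_{j\lambda}\in B$ such that

$$\int\lambda(x_{j\lambda})\,d\mu_j(\lambda)\le c_j,\qquad\text{for every }j .$$

These constraints involve disjoint sets of variables. Each can be satisfied, because some $A\in\mathcal A$ has $\mu_j[A]\le c_j$. Put $f(x,y)=\sum y_{j\lambda}x_{j\lambda}$. For every $x$ and $j$, we have $\mu_j[f(x,Y_0)]\le c_j$. So $f(x,Y_0)\notin\mathcal K_t$, and $L_\varphi(X_0,Y_0)\le t$.

For $A\in\mathcal A$, choose $x^A\in X_0$ whose entries lie in $A$ for all those $j$ with $\mu_j[A]\le c_j$. Let $b(y,A)$ be the mass that $y$ gives to the other indices $j$. Then

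$$\varphi(f(x^A,y))\ge t+2\varepsilon-2b(y,A).$$

Hence (4) requires $\sum_{y\in Y_1}b(y,A)\ge\varepsilon/2$ for every $A$. The average of $b(y,A)$ over $\mathcal A$ is at most $1/D'$, so $|Y_1|\ge\varepsilon D'/2$. Together with Corollary 3.1, this also shows that $D$ is finite.

*Upper bound.* Let $f$ be as in the definition of $\ell$. Put $L=L_\varphi(X_0,Y_0)$, $\delta=\varepsilon/9$, $t=L+4\delta$, and $D=D(\varphi,\delta)$.

For $P\in\mathcal K_t$, apply Lemma 2.1 to $\Lambda_\delta$ with $c_i=\min_P\lambda_i$. Case (a) would give (2), and hence $L\ge t-3\delta$, which is false. So (b) provides points $y_1^P,\dots,y_m^P$. The functions $\lambda_if(\cdot,y_i^P)-c_i$ are concave and continuous, and their minimum is negative on $X_0$. By the scalar minimax theorem, some convex combination of them is negative on $X_0$. Its coefficients define a measure $\mu_P$ such that

$$\mu_P[A]<\mu_P[P],\quad\text{whenever }A\supset\{f(x,y_i^P):i\le m\}\text{ for some }x. \tag{11}$$

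Let $\mathcal A=\mathcal P_\delta\cap\mathcal K_{t+\delta}$. Say that $P$ *removes* $A$ if $\mu_P[A]\ge\mu_P[P]$. By the definition of $D$, from any nonempty subfamily of $\mathcal A$ some $P\in\mathcal K_t$ removes a fraction at least $1/D$. Choosing greedily, we remove all of $\mathcal A$ with at most $1+D\log|\mathcal P_\delta|$ sets $P$. Let $Z$ consist of the corresponding points $y_i^P$ and one arbitrary point.

By (11), no set $f(x,Z)$ lies in a member of $\mathcal A$. Lemma 2.4 then shows that $\operatorname{co}f(x,Z)\notin\mathcal K_{t+2\delta}$. By Lemma 2.2, some $y\in\widehat Z$ satisfies

$$\varphi(f(x,y))<t+5\delta=L+\varepsilon .$$

Since $m$ and $\log|\mathcal P_\delta|$ are bounded by polynomials in $1/\delta$, the size of $\widehat Z$ is as asserted. □

## 5. Condition (A) and Remarks

In the examples, $C$ is the nonnegative orthant and $e=(1,\dots,1)$. The first shows that Ferro's inclusion cannot itself be freed from (H), even for matrix games.

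**Example 5.1.** On $[0,1]^2$, let

$$f(x,y)=\big(x(2-y),\ x+2(1-y)\big).$$

The set $\operatorname{Min}_wf(x,Y_0)$ of weakly minimal values is $\{(x,x)\}$ for $x>0$, and $\{0\}\times[0,2]$ for $x=0$. Therefore,

$$\operatorname{Max}\bigcup_x\operatorname{Min}_wf(x,Y_0)=\{(1,1),(0,2)\},\qquad\operatorname{Min}\bigcup_y\operatorname{Max}f(X_0,y)=\{(1,1)\},$$

and $(0,2)\notin(1,1)+C$.

**Example 5.2.** The error in (3) is necessary. On $[0,1]^2$, let $f(x,y)=(x-y,y-x)$. Every front contains $0$, so (3) forces $Y_1$ to be an $\varepsilon$-net of $[0,1]$.

**Example 5.3.** In (A), quasiconcavity of the coordinates alone is not enough. Let $X_0=[0,2n]$, let $Y_0$ be the simplex in $\mathbb R^{2n}$, and put

$$f(x,y)=\sum_{j=1}^{2n}y_j\big(\beta(x-j),\ \beta(j-1-x)\big),\qquad\beta(s)=\min\{1,\max\{0,s\}\}.$$

Both coordinates are monotone in $x$, the values lie in $B$, and every front contains $0$. At an odd integer $x=i$, the inequality $f(x,y)\le\varepsilon e$ implies $y_i+y_{i+1}\ge1-2\varepsilon$. For $\varepsilon<1/4$, statement (3) therefore requires $|Y_1|\ge n$, and $n$ is arbitrary.

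**Example 5.4.** A quadratic loss can already require exponentially long lists. On $[-2,2]^3$, let

$$\varphi(v)=\tfrac13(v_1+v_2+v_3)+\tfrac1{24}(v_1-v_3)(v_2-v_3),$$

and extend $\varphi$ by truncating each coordinate to $[-2,2]$. On the cube, the partial derivatives are nonnegative and sum to 1, so $\varphi$ is a loss. Theorem 4.2 applies with $p=1$ and gives $\log\ell(\varphi,\varepsilon)=\varepsilon^{-1/2+o(1)}$.

Finally, the exponential length is due to fixing the list in advance. Suppose that the minimizer knows $f$ but not $x$, and may try strategies $y$ in succession, observing $f(x,y)$ each time.

**Proposition 5.1.** In the setting of Section 2, at most $1+2m^2/\delta$ trials produce a set $Z$ such that

$$f(x',Y_0)+4\delta e\subset\operatorname{co}f(x,Z)+C,\qquad\text{for some }x'\in X_0 .$$

In fixed finite dimension, this number is polynomial in $1/\delta$.

**Proof.** Start with one trial. Given the set $Z$ tried so far, apply Lemma 2.1 to $\Lambda_\delta$ with $c_i=\min_Z\lambda_if(x,\cdot)-\delta$. In case (b), try $y_1,\dots,y_m$. This lowers one of the $m$ minima by more than $\delta$. The minima stay in $[-1,1]$, so this happens at most $2m/\delta$ times. When case (a) occurs, the separation argument of Lemma 2.3 gives the inclusion. □

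We have not determined whether the logarithmic factor in Theorem 4.2(b) is necessary, nor the least number of trials in Proposition 5.1.
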